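\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfG}{\boldsymbol{G}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfl}{\boldsymbol{l}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\Extend}{\textnormal{\textsc{Extend}}}
\newcommand{\Prune}{\textnormal{\textsc{Prune}}}

\begin{document}

\title{Exact MAP Inference with Global Dependencies\\ in Time Almost Linear in the\\ Number of Auxiliary States}
\author{Claude}
\date{Autonomous unpublished manuscript}
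\maketitle

\begin{abstract}
A graphical model of bounded treewidth remains tractable after its score has been coupled to a global statistic, as long as the statistic takes few values. For $M$ variables with $N$ labels, treewidth $\tau$ and a statistic with $R$ values, Bauer and Nakajima solve the resulting MAP problem in time $O(M \cdot N^{\tau+1} \cdot R^2)$. The square is the cost of a $(\max,+)$-convolution at each branching of the clique tree, and the recent subquadratic convolution algorithms lower the exponent only slightly. In this paper, we lower it to $1+o(1)$. For every integer $k \geqslant 0$ we solve the same problem in time $O(M \cdot N^{(2k+1)(\tau+1)} \cdot R^{1+2^{-k}} \log^{k+1} R)$. For fixed $N$ and $\tau$ this yields $M \cdot R \cdot 2^{O((\log\log R)^2)}$, so an arbitrary clique tree is almost as cheap as a chain. The algorithm is exact and deterministic, and it accepts real-valued potentials. For example, the guarantee for inference with the $F_\beta$-loss drops from $M^5$ to $M^{3+o(1)}$. Finally, we show that the bound is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis, and we prove unconditionally that no max-sum recursion fixed independently of the scores can attain it.
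\end{abstract}

\begin{IEEEkeywords}
exact MAP inference, clique trees, high order potentials, max-plus convolution, tree knapsack.
\end{IEEEkeywords}

\section{Introduction}
The junction tree algorithm finds a maximum a posteriori (MAP) assignment of a Markov random field (MRF) in linear time whenever the treewidth is bounded \cite{Koller}. In structured prediction, such a model is often combined with a term which depends on all the variables at once. This happens in (a) max-margin training with a non-decomposable loss \cite{Tsochantaridis,Joachims}, (b) the evaluation of generalisation bounds \cite{McAllester}, and (c) prediction under cardinality, budget or diversity constraints \cite{Batra}. In each case the global term sees the output only through an additive statistic, such as the numbers of true and false positives.

Building on \cite{BNM17}, Bauer and Nakajima \cite{BN} treat all these tasks by one message passing algorithm, in which auxiliary variables carry the partial sums of the statistic. If these variables have at most $R$ states, the run-time is linear in $R$ on a chain but quadratic in $R$ on a general clique tree. The gap matters because $R$ is typically a power of the model size. Two ways of narrowing it are known. One can merge messages by a truly subquadratic $(\max,+)$-convolution, which has recently become available \cite{AVW,CIMY}, but the exponent of $R$ then stays close to $2$. Or one can avoid merging by the recursive technique of Kumabe, Maehara and Sin'ya \cite{KMS}. This is linear in $R$, but the exponent of the model size then grows with the treewidth and the number of labels.

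In this paper, we obtain a run-time which is linear in the model size and almost linear in $R$ simultaneously (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}), with no further assumption on the potentials or the global term. The idea is to regard a message as a list of at most $R$ partial outputs, and to attach these outputs to the other message piece by piece, in an order which depends on the list. Each time the algorithm has to remember additional boundary variables, the bound on the number of remaining candidates drops to its square root. We also prove that a dependence on the scores is indispensable: for recursions fixed in advance, the exponent $2$ of \cite{BN} cannot be improved (Theorem~\ref{thm:circuit}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} presents the algorithm with its guarantees. Sections~\ref{sec:use} and~\ref{sec:loss} work out the consequences for the three use cases and for common loss functions. Section~\ref{sec:related} compares the result with earlier work, Section~\ref{sec:tight} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

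\section{Problem Setting}
\label{sec:problem}
We consider outputs $\bfy = (y_1, \dots, y_M)$ in which every variable has at most $N \geqslant 2$ possible values. A \emph{clique tree} of width $\tau$ is a tree whose nodes $i \in I$ carry sets $C_i \subseteq \{1, \dots, M\}$ with $|C_i| \leqslant \tau+1$, such that the nodes containing any given variable form a non-empty connected set. The intersection of two adjacent cliques is their \emph{sepset}. The following definition and problem are those of \cite{BN}.

\begin{definition}[Joint $\tau$-decomposability]
A score $F$ and a statistic $\bfG$ are \emph{jointly $\tau$-decomposable} if, for some clique tree of width $\tau$,
\begin{equation}
F(\bfy) = \sum_{i \in I} f_i(\bfy_{C_i}), \qquad \bfG(\bfy) = \sum_{i \in I} \bfg_i(\bfy_{C_i}).
\end{equation}
\end{definition}

Here $\bfg_i$ takes values in $\mathbb{R}^P$ and $f_i$ in $\mathbb{R} \cup \{-\infty\}$. The value $-\infty$ forbids a clique configuration. We write $\mcY = \{\bfy \colon F(\bfy) > -\infty\}$ and assume $\mcY \neq \emptyset$.

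\begin{problem}
\label{prob}
Given jointly $\tau$-decomposable $F$ and $\bfG$, and a function $H \colon \mathbb{R} \times \mathbb{R}^P \to \mathbb{R} \cup \{-\infty\}$ which is non-decreasing in its first argument,
\begin{equation}
\underset{\bfy \in \mcY}{\text{maximise}} \quad H(F(\bfy), \bfG(\bfy)).
\end{equation}
\end{problem}

The clique tree is part of the input. By the node cloning of \cite{BN}, we may assume that $|I| = O(M)$ and that the tree is rooted with at most two children per node. Throughout, $R \geqslant 4$ is an integer with
\begin{equation}
R \geqslant |\{\bfG(\bfy) \colon \bfy \in \mcY\}|.
\end{equation}
The number of auxiliary states in \cite{BN} is such a bound, because the auxiliary variable at the root ranges over all values of $\bfG$. The guarantee we improve is Theorem~1 of \cite{BN} in its strongest form, Corollary~1 of that paper.

\begin{proposition}[Bauer and Nakajima]
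\label{prop:BN}
Problem~\ref{prob} can be solved in time $O(M \cdot N^{\tau+1} \cdot R^2)$, where $R$ bounds the number of states of every auxiliary variable.
\end{proposition}

We charge unit time for adding or comparing two scores or two statistics, evaluating $H$, reading a potential, and restricting a clique configuration to a sepset. Unlike \cite{BN}, we also charge for table look-ups, which we implement by balanced search trees. Logarithms are to base $2$ unless indicated.

\section{Exact Inference for Problem~\ref{prob}}
\label{sec:alg}
By the monotonicity of $H$, it suffices to find an output of maximal score for every value $\bfl$ of the statistic. We do so by passing messages from the leaves to the root. The new ingredient is the way in which two messages are merged.

\subsection{Algorithmic Core Idea for a Single Merge}
Fix a configuration of a clique with two children. Their messages are lists $\mcX$ and $\mcA$, each holding the best assignment of a subtree for at most $R$ values of the statistic. We want the best pair $(x,a) \in \mcX \times \mcA$ for every value of the total statistic, without trying all $R^2$ pairs.

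Cut the second subtree into two halves and write $a = (a_1, a_2)$. We may attach $a_1$ to $x$, discard every combination which is not the best one for its statistic, and only then attach $a_2$. Both attachments are problems of the original kind. However, while the second half is being attached, the table must also be indexed by the variables at which the first half touches the rest of the model. These variables accumulate in nested calls. With a fixed order of the halves, calls on a second half can be nested about $\log M$ times, which costs a factor $N^{\Theta(\tau \log M)}$.

We therefore let the order depend on $a$. View $\mcA$ as a bipartite graph with at most $R$ edges $(a_1,a_2)$.
\begin{itemize}
\item If $a_1$ has at most $\sqrt{R}$ neighbours, we attach $a_1$ first. At most $\sqrt{R}$ candidates remain for $a_2$.
\item At most $\sqrt{R}$ assignments $a_1$ have more neighbours. For their edges we attach $a_2$ first. At most $\sqrt{R}$ candidates remain for $a_1$.
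\end{itemize}
In both cases, the half which comes second has at most $\sqrt{R}$ candidates per table entry. The argument can be repeated inside that half. After $k$ nested calls on second halves, at most $R^{2^{-k}}$ candidates are left, and we try them all. Thus the nesting depth never needs to exceed $\lceil \log\log R \rceil$.

\subsection{Message Passing Algorithm on Clique Trees}
Let $D_i \subseteq I$ be the subtree rooted at $i$. We number the nodes in post-order, visiting the child with the larger subtree first, and fix an order of the configurations of each clique.

For $S \subseteq I$, a \emph{partial output on $S$} is a string $a = (\bfy_{C_i})_{i \in S}$ obtained from some $\bfy \in \mcY$. Its restriction to $V \subseteq S$ is denoted by $a_V$. Its score $F_S(a)$ and its statistic $\bfG_S(a)$ are the sums of the $f_i$ and of the $\bfg_i$ over $i \in S$. The \emph{boundary} $\partial S$ consists of the variables which occur both in a clique of $S$ and in a clique outside $S$. It is the union of the sepsets on the edges leaving $S$.

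\begin{definition}[Dominance]
The \emph{signature} of a partial output $a$ on $S$ consists of its values on $\partial S$ and of $\bfG_S(a)$. Of two partial outputs on $S$, the \emph{better} one is the one with the larger score or, if the scores are equal, the lexicographically smaller one. A partial output is \emph{dominant} if it is the best of all partial outputs on $S$ with its signature.
\end{definition}

The first lemma is the principle of optimality. We need it for sets which are not subtrees.

\begin{lemma}
\label{lem:exchange}
Let $S \subseteq S' \subseteq I$ and let $a$ be a partial output on $S'$.
\begin{enumerate}
\item[(a)] If a partial output $b$ on $S$ agrees with $a$ on $\partial S$, then replacing $a_S$ by $b$ gives a partial output on $S'$ with unchanged values on $\partial S'$.
\item[(b)] If $a$ is dominant, then so is $a_S$.
\item[(c)] For fixed values on $\partial S$, the statistic $\bfG_S$ takes at most $R$ values.
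\end{enumerate}
\end{lemma}

Next we specify the halves. A \emph{piece} is a connected set $V \subseteq I$ which is a single node or is left by at most two tree edges. The boundary of a piece therefore has at most
\begin{equation}
B = N^{2(\tau+1)}
\end{equation}
configurations. The following decomposition is standard (cf.~\cite{Frederickson}).

\begin{lemma}
\label{lem:pieces}
Let $w$ be a non-root node and $n = |D_w|$. In time $O(n \log (2n))$ one can split $D_w$ recursively, each piece into two pieces and down to single nodes, with recursion depth at most $10 \log n + 4$.
\end{lemma}

For a set $\mcA$ of partial outputs on $D_w$ and disjoint $S, V \subseteq D_w$, let
\begin{equation}
\deg_{\mcA}(V \mid S) = \max_b \, |\{a_V \colon a \in \mcA,\ a_S = b\}|.
\end{equation}
This is the largest number of candidates for $V$ once the assignment of $S$ is known. The square root argument now reads as follows.

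\begin{lemma}
\label{lem:split}
Let $V$ be the disjoint union of $V_1$ and $V_2$, and let $\deg_{\mcA}(V \mid S) \leqslant \theta^2$ with $\theta > 0$. Let $\mcA_1$ consist of all $a \in \mcA$ with
\begin{equation}
\label{eq:split}
|\{a'_{V_2} \colon a' \in \mcA,\ a'_{S \cup V_1} = a_{S \cup V_1}\}| \leqslant \theta,
\end{equation}
and let $\mcA_2 = \mcA \setminus \mcA_1$. Then
\begin{equation*}
\deg_{\mcA_1}(V_2 \mid S \cup V_1) \leqslant \theta, \quad
\deg_{\mcA_2}(V_1 \mid S \cup V_2) \leqslant \theta.
\end{equation*}
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}. We now describe the algorithm. The \emph{message} $\mcM_i$ is the set of all dominant partial outputs on $D_i$. For a set of partial outputs on a common node set, $\Prune$ keeps the best element of each signature which occurs in the set.

Consider a node $i$ with children $u$ and $w$, where $u$ is visited first, so that $|D_u| \geqslant |D_w|$. Let $z$ be a \emph{feasible} configuration of $C_i$, that is, one which occurs in some $\bfy \in \mcY$. Let $\mcX \subseteq \mcM_u$ and $\mcA_0 \subseteq \mcM_w$ consist of the elements which agree with $z$. For a missing child, the corresponding set contains only the empty string. Since $\partial D_u$ and $\partial D_w$ lie in $C_i$, Lemma~\ref{lem:exchange} shows that $|\mcX|, |\mcA_0| \leqslant R$, and that $(x,a,z)$ is a partial output on $D_i$ for all $x \in \mcX$ and $a \in \mcA_0$.

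A \emph{table over} $S \subseteq D_w$ is a set of partial outputs $(x, a_S, z)$ with $x \in \mcX$ and $a \in \mcA_0$. Algorithm~\ref{alg:extend} turns a table over $S$ into a table over $S \cup V$, using the candidates in a set $\mcA \subseteq \mcA_0$. It depends on an integer parameter $k$ through the thresholds
\begin{equation}
\theta_j = R^{2^{j-k}}, \qquad j = 0, \dots, k,
\end{equation}
which satisfy $\theta_k = R$ and $\theta_{j-1}^2 = \theta_j$. The complete procedure is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{$\Extend(\mcT, S, V, \mcA, j)$}
\label{alg:extend}
\small
\begin{algorithmic}[1]
\REQUIRE table $\mcT$ over $S$; piece $V$ disjoint from $S$; set $\mcA \subseteq \mcA_0$ with $\deg_{\mcA}(V \mid S) \leqslant \theta_j$
\IF{$j = 0$ or $|V| = 1$}
  \RETURN $\Prune\{(x, a_{S \cup V}, z) \colon a \in \mcA,\ (x, a_S, z) \in \mcT\}$
\ENDIF
\STATE let $V_1, V_2$ be the two parts of $V$ given by Lemma~\ref{lem:pieces}
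\STATE split $\mcA$ into $\mcA_1, \mcA_2$ by (\ref{eq:split}) with $\theta = \theta_{j-1}$
\STATE $\mcT_1 \leftarrow \Extend(\mcT, S, V_1, \mcA_1, j)$
\STATE $\mcT_1' \leftarrow \Extend(\mcT_1, S \cup V_1, V_2, \mcA_1, j-1)$
\STATE $\mcT_2 \leftarrow \Extend(\mcT, S, V_2, \mcA_2, j)$
\STATE $\mcT_2' \leftarrow \Extend(\mcT_2, S \cup V_2, V_1, \mcA_2, j-1)$
\RETURN $\Prune(\mcT_1' \cup \mcT_2')$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Adaptive Inference on a Clique Tree}
\label{alg:main}
\small
\begin{algorithmic}[1]
\REQUIRE instance of Problem~\ref{prob}; bound $R$; integer $k \geqslant 0$
\STATE find the feasible configurations of all cliques by the ordinary junction tree algorithm
\FOR{each node $i$ in post-order}
  \FOR{each feasible configuration $z$ of $C_i$}
    \IF{$i$ has fewer than two children, or $|D_w| \geqslant R$, or $k = 0$}
      \STATE $\mcT_z \leftarrow \{(x,a,z) \colon x \in \mcX,\ a \in \mcA_0\}$
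    \ELSE
      \STATE $\mcT_z \leftarrow \Extend(\{(x,z) \colon x \in \mcX\}, \emptyset, D_w, \mcA_0, k)$
    \ENDIF
  \ENDFOR
  \STATE $\mcM_i \leftarrow \Prune(\bigcup_z \mcT_z)$
\ENDFOR
\RETURN an element $\bfy$ of the root message which maximises $H(F(\bfy), \bfG(\bfy))$
\end{algorithmic}
\end{algorithm}

Our main result is the following theorem,\footnote{The bound $R$ need not be known in advance. One can try $R = 4, 8, 16, \dots$ and abandon a run as soon as some table or message holds more than $R$ statistics for the same boundary values. The costs are dominated by a geometric series.} which we prove in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
For every integer $k \geqslant 0$, Algorithm~\ref{alg:main} returns an optimal solution of Problem~\ref{prob} in time
\begin{equation}
\label{eq:main}
O\big(M \cdot N^{(2k+1)(\tau+1)} \cdot R^{1+2^{-k}} \cdot \log^{k+1} R\big),
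\end{equation}
where the hidden constant is absolute. The algorithm is deterministic and, apart from evaluating $H$, only adds and compares scores.
\end{theorem}

For $k = 0$ we recover Proposition~\ref{prop:BN}, with a logarithm for the look-ups. The choices $k = 1, 2, 3$ give the exponents $3/2$, $5/4$ and $9/8$. The next corollary describes the end of this sequence. Its proof is in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:main}
Problem~\ref{prob} can be solved in time
\begin{equation}
\label{eq:cor}
O\big(M \cdot R \cdot (N^{2(\tau+1)} \log R)^{\log\log R + 2}\big).
\end{equation}
For fixed $N$ and $\tau$, this is $M \cdot R \cdot 2^{O((\log\log R)^2)}$. For fixed $N$, $\tau$ and $\varepsilon > 0$, the same algorithm also runs in time $O(M^{1+\varepsilon} \cdot R \cdot \log^{c} R)$ for a constant $c = c(N, \tau, \varepsilon)$.
\end{corollary}

The algorithm never subtracts statistics. Apart from associativity and commutativity of addition, the proofs use the structure of $\mathbb{R}^P$ only for Lemma~\ref{lem:exchange}(c), and that statement is trivial if there are at most $R$ statistics altogether. We therefore also obtain the following.

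\begin{corollary}
\label{cor:monoid}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain valid if the statistic takes values in any commutative monoid with at most $R$ elements whose operation takes unit time.
\end{corollary}

\section{General Use Cases}
\label{sec:use}
We now revisit the applications identified in \cite{BN}. In this section and the next, $N$ and $\tau$ are fixed, and the clique tree may have any shape.

\subsection{Loss Augmented Inference}
Training a structural SVM requires the repeated maximisation of $F + \eta(\bfG)$ for margin scaling, or of $F \cdot \eta(\bfG)$ for slack scaling, where $\eta(\bfG) \geqslant 0$ is the loss \cite{Tsochantaridis,BNM17}. Both objectives are instances of Problem~\ref{prob}. The $F_\beta$-loss is a function of the numbers of true and false positives, so $R = O(M^2)$. Proposition~\ref{prop:BN} gives $O(M^5)$, whereas Corollary~\ref{cor:main} gives $M^{3+o(1)}$. Up to the $o(1)$, this is the cubic bound obtained in \cite{BN} for chains.

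\subsection{Evaluating Generalisation Bounds}
The PAC-Bayesian bound of \cite{McAllester} involves, for each training example, the largest loss of an output which violates a Hamming margin. For the $F_1$-loss, Section~IV-B of \cite{BN} writes this quantity as an instance of Problem~\ref{prob} with $R = O(M^2)$ and evaluates it in time $O(M^5)$. Our algorithm consults $H$ only in its last line, so the time again becomes $M^{3+o(1)}$.

\subsection{Globally Constrained MAP Inference}
\subsubsection*{Diversity Constraints}
Suppose that the output must keep prescribed Hamming distances from $K-1$ earlier outputs, where $K \geqslant 2$ is fixed \cite{Batra}. Then $R = O(M^{K-1})$, and the guarantee on general clique trees improves from $O(M^{2K-1})$ to $M^{K+o(1)}$.

\subsubsection*{Budget Constraints}
Suppose that clique configurations have non-negative integer costs whose sum must not exceed $b$. Addition capped at $b+1$ defines a monoid with $b+2$ elements. Corollary~\ref{cor:monoid} thus gives time $M \cdot b^{1+o(1)}$. In particular, this bound holds for the knapsack problem with conflict or precedence constraints along a graph of bounded treewidth.

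\subsubsection*{Coverage Constraints}
Suppose that each of $K$ local patterns must occur somewhere in the output. The statistic is the set of patterns seen so far, and the monoid operation is union. Hence $R = 2^K$ and the time is $M \cdot 2^K \cdot K^{O(\log K)}$.

\section{Run-Times for Loss Functions}
\label{sec:loss}
Most of the losses listed in \cite{BN} depend on a fixed number $P$ of counts, to each of which a clique contributes a bounded integer. Then $R = O(M^P)$. In this special case, Proposition~\ref{prop:BN} can already be sharpened by a well-known argument (see, e.g., \cite{Hanaka}). Merging subtrees of sizes $n_1$ and $n_2$ costs only $O((n_1 n_2)^P)$, and the products $n_1 n_2$ sum to $O(M^2)$, which gives $O(M^{2P})$ in total.

Table~\ref{tab} includes this stronger baseline. Our bound is polynomially smaller for every $P \geqslant 2$. For a single count it improves on Proposition~\ref{prop:BN}, but not on the sharpened bound.

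\begin{table}[t]
\centering
\caption{Run-times on general clique trees for fixed $N$, $\tau$ and $P$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
Loss function & $R$ & Prop.~\ref{prop:BN} & Sharpened & Cor.~\ref{cor:main} \\
\hline
Hamming, recall & $M$ & $M^3$ & $M^2$ & $M^{2+o(1)}$ \\
Precision, $F_\beta$ & $M^2$ & $M^5$ & $M^4$ & $M^{3+o(1)}$ \\
Intersection over union & $M^2$ & $M^5$ & $M^4$ & $M^{3+o(1)}$ \\
Function of $P$ counts & $M^P$ & $M^{2P+1}$ & $M^{2P}$ & $M^{P+1+o(1)}$ \\
\hline
\end{tabular}
\end{table}

\section{Related Works}
\label{sec:related}
Joachims \cite{Joachims} handles multivariate losses for models without interactions between the variables. Auxiliary counting variables are used for cardinality potentials in \cite{Tarlow,Mezuman} and for loss augmented inference in \cite{BNM17}. Problem~\ref{prob}, the role of the monotonicity of $H$, and the reduction to clique trees of degree three are taken from \cite{BN}.

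For an integer statistic, merging two messages is a $(\max,+)$-convolution, which was long conjectured to require quadratic time \cite{Cygan}. Alman and Vassilevska Williams \cite{AVW} refuted the conjecture, and a simpler algorithm is given in \cite{CIMY}. The exponents known to us remain close to $2$. For 3SUM, to which the problem reduces, the best we know of is $1.921$ \cite{ThreeSum}. A convolution algorithm with exponent $\rho$ replaces $R^2$ by $R^\rho$ in Proposition~\ref{prop:BN}. For fixed $N$ and $\tau$, Corollary~\ref{cor:main} is better than this bound for every $\rho > 1$. For $P$ counts, a single such convolution at the root takes time $M^{\rho P}$, which exceeds our total run-time for all $P \geqslant 2$ as long as $\rho > 3/2$. For a single count, on the other hand, fast convolution can beat our bound, as it does for tree sparsity \cite{Cygan,AVW}. We do not speed up the convolution of arbitrary sequences: our merge uses the partial outputs behind a message.

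The closest algorithmic precursor is the heavy-light recursive dynamic programming of Kumabe, Maehara and Sin'ya \cite{KMS}, which extends the left-right method of Johnson and Niemi \cite{JN}. The idea of passing a table through a subtree, instead of merging two tables, comes from these works. For a tree with $n$ nodes, capacity $C$ and a constraint automaton with $\delta$ distinct tuples of child states, \cite{KMS} obtains time $O(n^{\log(1+\delta)} C)$. This is $O(n^{1.585} C)$ already for independent sets in a tree, and in our setting $\delta$ can be as large as $N^{\tau+1}$. Its authors ask which constraints admit a polynomial overhead together with a linear dependence on $C$. Theorem~\ref{thm:main} shows that the dependence $C^{1+\varepsilon}$ is possible on every clique tree, with an overhead which is linear in $M$ and polynomial in $N^{\tau+1}$.

Splitting a relation according to degrees, as in Lemma~\ref{lem:split}, is a classical device in subgraph detection \cite{AYZ} and in the evaluation of database joins \cite{PANDA}. To our knowledge, its use on the optimal partial outputs of a dynamic program, in order to limit the nesting of boundary variables, is new. The proof of Theorem~\ref{thm:circuit} below uses the rectangle method for semiring circuits \cite{JS,Jukna}. It also uses the observation of Hrube\v{s} and Yehudayoff \cite{HY} that in a complete binary tree, sets of certain sizes must have a large boundary.

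\section{Tightness of the Time Complexity}
\label{sec:tight}
We first note that the product $M \cdot R$ cannot be improved by a polynomial factor in general. This is a direct consequence of the Subset Sum lower bound of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}, as we explain in Appendix~\ref{app:seth}.

\begin{proposition}
\label{prop:seth}
Assume the Strong Exponential Time Hypothesis (SETH), and let $\gamma > 0$ and $0 < \varepsilon < 1$. No algorithm solves Problem~\ref{prob} in time $O((M \cdot R)^{1-\varepsilon})$, even on chains with $N = 4$, potentials in $\{0, -\infty\}$, an integer statistic and $R = M^{\gamma+o(1)}$. Nor is time $O(M^c \cdot R^{1-\varepsilon})$ possible for any constant $c$.
\end{proposition}

Next we ask whether a cleverer fixed message passing schedule could have achieved Theorem~\ref{thm:main}. A \emph{$(\max,+)$-circuit} is a straight-line program of binary $\max$ and $+$ operations, applied to the entries of the potentials $f_i$ and to real constants. It may depend arbitrarily on the graph, on $\bfG$ and on $H$, but it must be correct for all real potentials. When $H$ expresses a constraint on $\bfG$, the recursions of \cite{BN} and \cite{KMS} are circuits of this kind. The following theorem, proved in Appendix~\ref{app:circuit}, needs no complexity assumption.

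\begin{theorem}
\label{thm:circuit}
For every $0 < \varepsilon < 1$ there is a constant $N$ such that the following holds for infinitely many $M$. There are a tree on $M$ variables with $N$ labels, an integer statistic $G(\bfy) = \sum_v g_v(y_v)$ with exactly $R \geqslant M^{1/\varepsilon}$ values, and a set $Z \subseteq \mathbb{Z}$, such that every $(\max,+)$-circuit which computes
\begin{equation*}
\max \{F(\bfy) \colon G(\bfy) \in Z\}
\end{equation*}
from the pairwise potentials on the tree has at least $R^{2-\varepsilon}$ gates.
\end{theorem}

On the same instances, Algorithm~\ref{alg:main} needs time at most $R^{1+\varepsilon+o(1)}$. It escapes the lower bound because the combinations it forms depend on which partial outputs have turned out to be dominant.

\section{Conclusion}
\label{sec:conclusion}
For bounded treewidth and a fixed label set, the branching of the clique tree costs only a factor $R^{o(1)}$ in exact MAP inference with a global statistic. The resulting bound $M \cdot R^{1+o(1)}$ is essentially optimal under SETH and out of reach for fixed max-sum recursions. The gain is asymptotic, and we have not evaluated it experimentally. Each step of $k$ in (\ref{eq:main}) costs a factor $N^{2(\tau+1)} \log R$, so the bound improves on the direct merge only when $R$ is large compared with the clique tables. We leave open whether this factor can be reduced, and whether time $M \cdot R \cdot \log^{O(1)} R$ is attainable for fixed $N$ and $\tau$.

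\appendices

\section{Proofs of Lemmas~\ref{lem:exchange}--\ref{lem:split}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
(a) Choose $\bfy \in \mcY$ which restricts to $a$, and overwrite the variables of the cliques in $S$ according to $b$. A clique outside $S$ meets these variables only in $\partial S$, so its configuration does not change. The cliques in $S$ receive the configurations of $b$, which have finite potentials. Hence the new output lies in $\mcY$. Every variable of $\partial S'$ belongs to a clique outside $S$ and keeps its value.

(b) Suppose that $b$ has the signature of $a_S$ and is better. By (a), replacing $a_S$ by $b$ gives a partial output $a'$ with the signature of $a$. If $b$ has a larger score than $a_S$, then $a'$ has a larger score than $a$. Otherwise the scores are equal, and $a'$ first differs from $a$ at the node where $b$ first differs from $a_S$. In both cases $a'$ is better than $a$, a contradiction.

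(c) Fix $\bfy \in \mcY$ with the given boundary values, and let $\bfl_0$ be the contribution of the cliques outside $S$ to $\bfG(\bfy)$. By (a) with $S' = I$, every partial output $b$ on $S$ with these boundary values yields an output in $\mcY$ with statistic $\bfG_S(b) + \bfl_0$. There are at most $R$ such statistics.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
We show that a piece $V \subseteq D_w$ with $s \geqslant 2$ nodes can be broken into pieces with at most $3s/4$ nodes by four levels of splitting, in time $O(s)$. The total depth is then at most $4 \lceil \log_{4/3} n \rceil \leqslant 10 \log n + 4$.

Suppose first that exactly one edge leaves $V$. A tree of maximum degree three has an edge whose removal leaves two parts with at most $\lfloor (2s+1)/3 \rfloor \leqslant 3s/4$ nodes each. At most two edges leave either part.

Suppose now that two edges leave $V$, and consider the path in $V$ between their endpoints. Assign every node of $V$ to the nearest node on the path. Choose a path node $c$ such that at most $s/2$ nodes are assigned to the portion before $c$, and at most $s/2$ to the portion after $c$. Cut the path edge before $c$ and then the one after $c$, if they exist. Every set created is left by two edges. In the remaining set both of these edges are incident with $c$, so $c$ has at most one further edge. Cutting it leaves $\{c\}$ and a piece which is left by one edge. Unless that piece is a single node, we split it as in the first case.
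\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The first inequality is immediate from (\ref{eq:split}). For the second, fix $b$. Each value of $a_{V_1}$ among the $a \in \mcA_2$ with $a_S = b$ extends to more than $\theta$ elements of the set $\{a'_V \colon a' \in \mcA,\ a'_S = b\}$. Different values have different extensions, and the set has at most $\theta^2$ elements. Hence
\begin{equation*}
\deg_{\mcA_2}(V_1 \mid S \cup V_2) \leqslant \deg_{\mcA_2}(V_1 \mid S) \leqslant \theta. \qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
\emph{Correctness.} Fix $i$ and $z$, and let $(x,a,z)$ be dominant on $D_i$, with $x \in \mcX$ and $a \in \mcA_0$. We claim that if a call $\Extend(\mcT, S, V, \mcA, j)$ has $a \in \mcA$ and $(x, a_S, z) \in \mcT$, then its result contains $(x, a_{S \cup V}, z)$.

By Lemma~\ref{lem:exchange}(b), every restriction of $(x,a,z)$ is dominant, so $\Prune$ never removes it. This proves the claim for calls which return in line~2. For the other calls we use induction on $|V|$. If $a \in \mcA_1$, then $(x, a_{S \cup V_1}, z) \in \mcT_1$, and therefore $(x, a_{S \cup V}, z) \in \mcT_1'$. If $a \in \mcA_2$, the same argument applies to $\mcT_2$ and $\mcT_2'$. The claim follows.

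Assume now that the messages of the children of $i$ are correct. By Lemma~\ref{lem:exchange}(b), every dominant partial output on $D_i$ has the form $(x,a,z)$ with $z$ feasible, $x \in \mcX$ and $a \in \mcA_0$. It belongs to $\mcT_z$, either trivially or by the claim. Thus $\bigcup_z \mcT_z$ is a set of partial outputs on $D_i$ which includes all the dominant ones, and pruning it gives exactly $\mcM_i$.

The boundary of $I$ is empty. Hence for every $\bfy \in \mcY$ the root message contains an output with the same statistic and at least the same score. Since $H$ is non-decreasing in the score, the returned output is optimal.

\emph{Invariants.} Let $k \geqslant 1$. In every call of $\Extend$,
\begin{enumerate}
\item[(i)] $\deg_{\mcA}(V \mid S) \leqslant \theta_j$, and
\item[(ii)] $S$ is a union of $k-j$ pieces.
\end{enumerate}
Both statements hold in the initial call, where $S = \emptyset$ and $|\mcA_0| \leqslant R = \theta_k$. Lines~6 and~8 of Algorithm~\ref{alg:extend} preserve them, because shrinking $V$ or $\mcA$ cannot increase the degree. Lines~7 and~9 add one piece to $S$, decrease $j$ by one, and preserve (i) by Lemma~\ref{lem:split}.

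If $S$ is a union of $r$ pieces, then the boundary of $D_u \cup S \cup \{i\}$ lies in the union of $C_i$ and the boundaries of these pieces. The values on $C_i$ are fixed by $z$. By Lemma~\ref{lem:exchange}(c), a pruned table over $S$ therefore has at most $B^r R$ entries. The initial table has at most $R$ entries as well. We can now bound the number of entries which a single call passes to $\Prune$.
\begin{itemize}
\item If $j = 0$, then $|\mcT| \leqslant B^k R$, and by (i) each entry has at most $\theta_0 = R^{2^{-k}}$ distinct extensions.
\item If $j \geqslant 1$ and $|V| = 1$, then $|\mcT| \leqslant B^{k-1} R$, and each entry has at most $N^{\tau+1} \leqslant B$ distinct extensions.
\item Otherwise $S \cup V$ is a union of at most $k$ pieces, so $|\mcT_1'| + |\mcT_2'| \leqslant 2 B^k R$.
\end{itemize}
In all cases the number is at most $2 B^k R^{1+2^{-k}}$.

\emph{Data structures.} We show that each of these entries can be handled in time $O(\log R)$, although it stands for a long string.

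An element $(x,a,z)$ of $\mcM_i$ is stored as $z$, two pointers, its score, its statistic and its lexicographic rank in $\mcM_i$. Because of the post-order, the lexicographic order on $D_i$ is the order of the triples (rank of $x$, rank of $a$, $z$). Two partial outputs of this form are thus compared in constant time. For each configuration of the sepset above $i$, we keep a search tree indexed by the statistic. Pruning then costs $O(\log R)$ per element, and the new ranks are found by radix sort in time $O(N^{\tau+1} R)$.

Before an initial call of $\Extend$, where $n = |D_w| < R$, we unfold all candidates $a \in \mcA_0$ into strings of length $n$. We compute $F_V(a_V)$ and $\bfG_V(a_V)$ for the fewer than $2n$ pieces $V$, from the bottom up. For each of the $O(n)$ dyadic intervals $J$ of positions, we also compute the lexicographic ranks of the strings $a_J$, giving equal strings equal ranks. For this we sort the pairs of ranks of the two halves of $J$, as in \cite{KMR}. The preparation takes time $O(nR \log R)$.

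A piece is a single node, or a subtree from which at most one subtree has been removed. It therefore consists of at most two intervals of the post-order. In any call, each of the sets $S$, $S \cup V_1$ and $S \cup V$ is thus a disjoint union of $O(k \log R)$ dyadic intervals. Radix sort yields the ranks of the restrictions of all $a \in \mcA_0$ to these sets in time $O(kR \log R)$. Within the same time we sort the candidates by their values on the boundary of $D_u \cup S \cup V \cup \{i\}$, which outside $C_i$ is covered by $O(k)$ sepsets. This names the boundary values by integers not exceeding $R$. Given the ranks, a further $O(R)$ steps suffice to split $\mcA$ according to (\ref{eq:split}), or to list the distinct extensions $a_{S \cup V}$, $a \in \mcA$, of each string $a_S$.

A table entry $(x, a_S, z)$ is stored as a pointer to $x$, a pointer to a representative $a \in \mcA_0$, its score and its statistic. Producing one extension takes constant time. So does comparing two entries, by score, then by the rank of $x$, and then by the rank of the restriction of $a$. $\Prune$ uses a search tree whose keys are the at most $R^2$ signatures. Since $k \leqslant B^k$, one call of $\Extend$, without its recursive calls, takes time
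\begin{equation}
\label{eq:percall}
O\big(B^k \cdot R^{1+2^{-k}} \cdot \log R\big).
\end{equation}

\emph{Number of calls.} Every decomposition which the algorithm uses has depth at most
\begin{equation*}
h = \lfloor 10 \log \min\{|I|, R\} + 4 \rfloor \leqslant 12 \log R.
\end{equation*}
A call with parameter $j$ which does not return in line~2 calls each part of its piece once with $j$ and once with $j-1$. A piece at depth $t$ is therefore called at most $\binom{t}{r}$ times with $j = k-r$. Put
\begin{equation}
\label{eq:Lambda}
\Lambda = \sum_{r=0}^{k-1} \binom{h}{r} \leqslant \sum_{r=0}^{k-1} \frac{(12 \log R)^r}{r!} \leqslant e^{12} \log^{k-1} R.
\end{equation}
One initial call leads to at most $2n\Lambda$ calls with $j \geqslant 1$. Each of them makes at most two calls with $j = 0$, so there are at most $6n\Lambda$ calls altogether.

\emph{Total cost.} Line~1 of Algorithm~\ref{alg:main} takes time $O(M N^{\tau+1})$. The nodes with fewer than two children cost $O(M N^{\tau+1} R \log R)$ in total.

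The nodes with $|D_w| \geqslant R$ are the branching nodes of the tree $\{i \colon |D_i| \geqslant R\}$. The leaves of this tree have disjoint subtrees with at least $R$ nodes each. Hence there are at most $|I|/R$ branching nodes. Each costs $O(N^{\tau+1} R^2 \log R)$, which again sums to $O(M N^{\tau+1} R \log R)$.

It remains to sum over the nodes which call $\Extend$. Whenever a path towards the root leaves a smaller subtree $D_w$, the size of the current subtree at least doubles. So every node lies in at most $\lceil \log R \rceil$ of the sets $D_w$ with $|D_w| < R$, and the sizes $n$ of these sets sum to $O(M \log R)$. There are at most $N^{\tau+1}$ configurations $z$ per node. By (\ref{eq:percall}), the run-time for $k \geqslant 1$ is
\begin{equation}
\label{eq:total}
O\big(M \cdot N^{\tau+1} \cdot B^k \cdot \Lambda \cdot R^{1+2^{-k}} \cdot \log^2 R\big),
\end{equation}
and (\ref{eq:Lambda}) turns this into (\ref{eq:main}). For $k = 0$, every node costs $O(N^{\tau+1} R^2 \log R)$, which gives (\ref{eq:main}) directly.
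\end{proof}

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}
\begin{proof}
Take $k = \lceil \log\log R \rceil$. Then $R^{2^{-k}} \leqslant 2$ and $k+1 \leqslant \log\log R + 2$, so (\ref{eq:main}) implies (\ref{eq:cor}).

For the last statement, choose $\zeta \in (0,1)$ with $10 \log(1+\zeta) \leqslant \varepsilon$. Since $h \leqslant 10 \log |I| + 4$, the binomial theorem gives
\begin{equation*}
\Lambda \leqslant \zeta^{-k} (1+\zeta)^h = O(\zeta^{-k} M^{\varepsilon}).
\end{equation*}
We insert this into (\ref{eq:total}) and note that $(B/\zeta)^k = O((\log R)^{\log(B/\zeta)})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:seth}}
\label{app:seth}
\begin{proof}
We use the direct-OR theorem of \cite{ABHS}. It states that, under SETH, for all $\gamma, \varepsilon' > 0$ there is a $\delta > 0$ such that the following task cannot be solved in time $O(L^{1+\gamma-\varepsilon'})$: given $L$ Subset Sum instances, each with a target of size $O(L^\gamma)$ and at most $\delta \log L$ positive integers, decide whether at least one of them has a solution. We may assume that no instance is empty and that no number exceeds its target.

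Form a chain with one variable per number and one block of consecutive variables per instance. The labels are $\mathsf{before}$, $0$, $1$ and $\mathsf{after}$. Inside a block, two neighbours must be both $\mathsf{before}$, both $\mathsf{after}$, or both binary. From one block to the next, $\mathsf{before}$ may be followed by $\mathsf{before}$ or by a binary label, and every other label only by $\mathsf{after}$. The first variable must not be $\mathsf{after}$, and the last must not be $\mathsf{before}$. The feasible outputs are then those in which exactly one block carries binary labels.

Let $G$ be the sum of the numbers labelled $1$ minus the target of that block, where the target is charged to the first variable of the block. Let $H = 1$ if $G = 0$, and $H = 0$ otherwise. The optimal value is $1$ exactly if one of the instances has a solution. We have $L \leqslant M = O(L \log L)$ and can take $R = \Theta(L^\gamma \log L)$. A run-time of $O((MR)^{1-\varepsilon})$ thus contradicts the quoted theorem. For $c \geqslant 1$, so does $O(M^c R^{1-\varepsilon})$, which equals $L^{\gamma+o(1)}$ if we choose $\gamma = c/\varepsilon$.
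\end{proof}

\section{Proof of Theorem~\ref{thm:circuit}}
\label{app:circuit}
\begin{proof}
Put $c = \lceil 9/\varepsilon \rceil$ and $N = 2^{128c}$. Let $d$ be a sufficiently large multiple of $32$. We take the complete binary tree of depth $d$, with $M = 2^{d+1}-1$ vertices and edge set $E$, and define
\begin{equation*}
p = M^c, \quad \pi = \frac{64M^2}{p}, \quad m = \lceil \log_{4/3} p \rceil, \quad b = \frac{d}{32}.
\end{equation*}
Note that $m = O(d)$ and $N^{-b} = 2^{-4cd} \leqslant p^{-3} \leqslant \pi^3$.

\emph{The statistic.} For a uniformly random output $\bfy$ and a vertex set $U$, let $X_U = \sum_{v \in U} g_v(y_v) \bmod p$. We claim that the values $g_v(s) \in \{0, \dots, p-1\}$ can be chosen such that
\begin{equation}
\label{eq:spread}
\max_t \Pr[X_U = t] \leqslant \pi \quad \text{whenever } |U| \geqslant 4m.
\end{equation}
Choose them independently and uniformly, and let $\kappa(U) = \sum_t \Pr[X_U = t]^2$. By convexity, $\kappa$ does not increase when a vertex is added. For $v \notin U$ and an independent copy $X_U'$ of $X_U$, we have $\kappa(U \cup \{v\}) = \kappa(U)/N + \xi$, where
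\begin{equation*}
\xi = \frac{1}{N^2} \sum_{s \neq s'} \Pr[X_U - X_U' \equiv g_v(s') - g_v(s)].
\end{equation*}
The expectation of $\xi$ over the choice of $g_v$ is at most $1/p$. Call the addition of $v$ \emph{bad} if $\xi > \pi/4$. By Markov's inequality this has probability at most $1/(16M^2)$, whatever values were chosen on $U$. If $\kappa(U) > \pi$ and the addition is not bad, then $\kappa(U \cup \{v\}) \leqslant \frac34 \kappa(U)$.

Build a given set $U$ of size $2m$ one vertex at a time. Since $(3/4)^m \leqslant 1/p < \pi$, ending with $\kappa(U) > \pi$ requires at least $m$ bad additions. This has probability at most $\binom{2m}{m} (16M^2)^{-m} \leqslant (2M)^{-2m}$. There are at most $M^{2m}$ such sets, so some choice of the $g_v$ has $\kappa(U) \leqslant \pi$ for all $|U| \geqslant 2m$. A set with at least $4m$ vertices is a disjoint union of two such sets, and the Cauchy--Schwarz inequality gives (\ref{eq:spread}).

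Fix this choice. The number $R$ of values of the integer statistic $G$ satisfies
\begin{equation}
\label{eq:R}
M^{c-2}/64 = 1/\pi \leqslant R \leqslant Mp = M^{c+1}.
\end{equation}
In particular, $R \geqslant M^{1/\varepsilon}$. Let $Z$ be a most probable residue class of $G$ modulo $p$. Then $\mathcal{S} = \{\bfy \colon G(\bfy) \in Z\}$ has probability at least $1/p$.

\emph{Rectangles.} The inputs of a circuit are the numbers $f_e(s,s')$ for $e \in E$. Identify each output with the $0/1$-vector which marks, for every edge, the input it selects. Every node of the circuit \emph{produces} a set of non-negative integer vectors. An input produces its unit vector, a constant produces the zero vector, a $\max$-gate produces the union of the sets of its predecessors, and a $+$-gate produces their sumset.

A correct circuit produces exactly $\mathcal{S}$. Indeed, multiplying the potentials by a factor which tends to infinity removes the influence of the constants. The produced set and $\mathcal{S}$ therefore have the same support function, and hence the same convex hull. The elements of $\mathcal{S}$ are vertices of this hull, and they are its only integer points.

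Every $\bfy \in \mathcal{S}$ thus has a \emph{derivation}. This is a tree which starts at the final gate, follows one predecessor of each $\max$-gate and both predecessors of each $+$-gate, and whose leaves sum to $\bfy$. Consider a $+$-gate which occurs in some derivation. Let $Q_1$ and $Q_2$ be the sets produced by its predecessors, and let $Q_3$ be the set of non-negative integer vectors $\beta$ with $Q_1 + Q_2 + \beta \subseteq \mathcal{S}$. We call $Q_1 + Q_2 + Q_3 \subseteq \mathcal{S}$ the \emph{rectangle} of the gate. It contains every output which has a derivation through the gate, since the two sub-derivations below the gate can be replaced by any others.

Each element of $\mathcal{S}$ selects exactly one input per edge. Hence all vectors in $Q_t$ select inputs on the same edge set $E_t$, and $E_1, E_2, E_3$ partition $E$. Let $U_t$ be the set of vertices all of whose edges lie in $E_t$, and call the remaining vertices \emph{shared}. The three summands can be chosen independently and must assign consistent labels, so every shared vertex has a constant label on the rectangle. Changing only the summand from $Q_t$ then changes only labels in $U_t$, and it preserves $G$ modulo $p$. Therefore each $X_{U_t}$ is constant on the rectangle.

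Call the gate \emph{thin} if it has at least $b$ shared vertices, or if $|U_t| \geqslant 4m$ for all three $t$. The rectangle of a thin gate has probability at most $\pi^3$. In the first case this follows from $N^{-b} \leqslant \pi^3$. In the second it follows from (\ref{eq:spread}), because the sets $U_t$ are disjoint.

\emph{Every derivation contains a thin gate.} Suppose that some derivation does not. Then each of its $+$-gates has fewer than $b$ shared vertices. It also has a part $E_t$ with fewer than $q = 4m + b = O(d)$ edges, since $E_t$ is a forest on $U_t$ and the shared vertices.

Walk down the derivation, moving at each $+$-gate to the predecessor with the larger edge set. The size of the current edge set falls from $|E|$ to at most $1$, and no step reduces it by more than half. For large $d$, the first size which is at most $|E| - q$ is therefore at least $|E|/4$. From then on $|E_3| \geqslant q$, so the small part is $E_1$ or $E_2$, and each step removes fewer than $q$ edges. The walk thus meets edge sets of at least $(|E|/4 - 1)/q = \Omega(2^d/d)$ different sizes, each of which shares fewer than $b$ vertices with its complement.

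On the other hand, let $\chi$ be the indicator function of such an edge set $E'$. Put $\Delta(e) = \chi(e) - \chi(e^{\uparrow})$, where $e^{\uparrow}$ is the edge above $e$, and where $\chi(e^{\uparrow}) = 0$ for the two edges at the root. Telescoping gives $|E'| = \sum_e \Delta(e)\, n(e)$, where $n(e)$ counts $e$ and the edges below it. If $\Delta(e) \neq 0$, then the upper end of $e$ is the root or a shared vertex, which happens for at most $2b = d/16$ edges. As $n(e)$ depends only on the level of $e$, the size $|E'|$ is determined by a vector in $\mathbb{Z}^d$ of $\ell_1$-norm at most $d/16$. The number of these vectors is at most
\begin{equation*}
16^{d/16} \sum_{\alpha \in \mathbb{Z}^d} 16^{-\|\alpha\|_1} = 2^{d/4} \Big(\frac{17}{15}\Big)^d \leqslant 2^{d/2}.
\end{equation*}
For large $d$ this contradicts the count of $\Omega(2^d/d)$ sizes.

\emph{Counting gates.} The rectangles of the thin gates cover $\mathcal{S}$. Their number is therefore at least
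\begin{equation*}
\frac{1}{p\,\pi^3} = 2^{-18} M^{2c-6}.
\end{equation*}
Since $\varepsilon(c+1) > 9$, the bound (\ref{eq:R}) gives $R^{2-\varepsilon} \leqslant M^{2c-7}$, which is smaller for large $M$.
\end{proof}

\end{document}
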